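# THE ATTAINABLE RISK PROFILES OVER SHRINKING NEIGHBORHOODS

Claude

*Autonomous unpublished manuscript*

The maximum risk of a function estimator over neighborhoods of size $c$, regarded as a function of $c$, is its risk profile. We determine all attainable profiles, up to constant factors, for every bounded, symmetric, convex and translation invariant class. The result holds in any dimension, under any $L_p$ loss with $1\le p<\infty$, and for direct or convolved observations. The optimal profiles form a one-parameter family, indexed by the risk at a single function and given by a formula in the local minimax risk and a modulus of continuity.

For spatially inhomogeneous Besov balls of smoothness $\alpha$, any $K$ estimators together miss the minimax risk at some scale by a factor of order $(\log_K n)^{2\alpha/(2\alpha+1)}$, where $\log_K$ is the $K$-fold logarithm, and this is sharp. A tree thresholding rule with one tuning parameter attains the optimal profiles over all these balls at once.

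**1. Introduction.** The accuracy of a nonparametric estimator depends on the region over which its error is averaged. Cai and Low (2005a) proposed to follow the risk over neighborhoods of all sizes, from a point to the whole domain, and to judge spatial adaptivity by the resulting curve. This raises a basic question. Which curves can a single estimator attain?

We study this question on the torus $\mathbb T=(\mathbb R/\mathbb Z)^D$ in the model

$$dY(x)=(Af)(x)\,dx+n^{-1/2}\,dW(x), \tag{1}$$

where $W$ is white noise and $A$ is a bounded linear operator on $L_2(\mathbb T)$ that commutes with translations. Fix $1\le p<\infty$. For the cube $Q=Q(x,c)$ with center $x$ and side $c\in(0,1]$, put

$$\|g\|_Q^p=c^{-D}\int_Q|g|^p,\qquad R(\hat f,f;Q)=E_f\|\hat f-f\|_Q^p. \tag{2}$$

The case $D=1$, $p=2$, $A=I$ is the periodic form of their setting.

Cai and Low (2005a) found the cost of superefficiency over Hölder classes for one neighborhood at a time. They also showed that the BlockJS estimator of Cai (1999) comes within a factor $\log\log n$ of the adaptive rate at all sizes. Hölder classes are special, since their minimax rate does not depend on $c$. For Besov classes, Cai, Low and Zhao (2007) proved that the two extreme sizes conflict: a globally optimal estimator loses a logarithmic factor at points.

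General theories treat a fixed loss. These include Donoho and Liu (1991) and Cai and Low (2005b) for linear functionals, and Juditsky and Nemirovski (2021) for seminorms over unions of convex sets. Upper bounds for several losses at once have been obtained for particular procedures, for example by Schmidt-Hieber (2013) and by Chatterjee, Goswami and Mukherjee (2024). We know of no earlier description of the attainable curves, even for a Sobolev ball.

Section 2 gives such a description for every bounded, symmetric, convex and translation invariant class. There are infinitely many scales and many possible trade-offs among them, but only one number matters, namely the risk $\lambda$ at the zero function. For each $\lambda$ there is a smallest curve, and one estimator attains it at all scales and locations. No term accounts for the number of neighborhoods. A union bound over neighborhoods would introduce $\log n$ and hide most of the trade-off.

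Section 3 evaluates the curves for Besov balls. The most severe conflict occurs at an intermediate scale, and the number of estimators needed to be minimax at all scales grows like $\log^* n$. Section 4 gives an explicit procedure that also adapts to the Besov ball. Section 5 discusses the limits of the results, and Section 6 contains the proofs.

**2. Superefficiency and adaptation.** Throughout, $F\ne\{0\}$ is convex, symmetric about zero, translation invariant and bounded in $L_\infty(\mathbb T)$. The *risk profile* of an estimator is

$$R(\hat f;c)=\sup_{f\in F}\ \sup_{x\in\mathbb T}R(\hat f,f;Q(x,c)),\qquad 0<c\le1.$$

For a cube $Q$ of side $c$ define

$$\rho(c)=\inf_{\hat f}\sup_{f\in F}R(\hat f,f;Q),\qquad \omega(v,c)=\sup\{\|h\|_Q^p:\ h\in F,\ n\|Ah\|_2^2\le v\}.$$

Neither depends on the position of $Q$. The first is the minimax risk of a statistician who is told the cube. The second is the $p$th power of a modulus of continuity. For $\lambda>0$ set

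$$r_\lambda(c)=\lambda+\rho(c)+\omega\Big(\log\Big(e+\frac{\rho(c)}{\lambda}\Big),\,c\Big). \tag{3}$$

2.1. *Superefficiency.* The main result identifies (3) as the best profile compatible with risk $\lambda$ at zero.

THEOREM 1. *There is a constant $C$, depending only on $p$ and $D$, such that the following hold for all $n$, $F$, $A$ and $\lambda>0$.*

(i) *If $R(\hat f,0;\mathbb T)\le\lambda$, then for every $c$ and all $x$ in a set of measure at least $1/2$,*

$$\sup_{f\in F}R(\hat f,f;Q(x,c))\ge C^{-1}\big(r_\lambda(c)-\lambda\big).$$

(ii) *There is an estimator $\hat f_\lambda$ with $R(\hat f_\lambda,0;Q)\le\lambda$ for every cube $Q$ and*

$$R(\hat f_\lambda;c)\le C\,r_\lambda(c)\qquad\text{for all }0<c\le1.$$

Part (i) follows the argument of Cai, Low and Zhao (2007), which rests on the constrained risk inequality of Brown and Low (1996). The substance of the theorem is part (ii), which says that this simple obstruction is the only one.

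Zero may be replaced by any $f_0\in(1-\varepsilon)F$, with $C$ then depending on $\varepsilon$. Indeed $f_0+\varepsilon F\subset F\subset f_0+2F$, and multiplying a class by $t\ge1$ increases $\rho$ and $\omega$ by at most a factor $t^p$.

2.2. *Connection to adaptation.* By Fubini's theorem, for every $c$,

$$R(\hat f,0;\mathbb T)=\int_{\mathbb T}R(\hat f,0;Q(x,c))\,dx\le R(\hat f;c). \tag{4}$$

A small risk at one scale therefore forces superefficiency at every scale where $\rho$ is larger. Together with Theorem 1, this gives the following characterization at once.

COROLLARY 1. *Let $S\subset(0,1]$, let $r:S\to(0,\infty)$, and suppose $\lambda=\inf_S r>0$.*

(i) *If some estimator has $R(\hat f;c)\le r(c)$ on $S$, then $r_\lambda\le Cr$ on $S$.*

(ii) *If $r_\lambda\le r$ on $S$, then $R(\hat f_\lambda;c)\le Cr(c)$ on $S$.*

*Moreover, any estimator with $\lambda=R(\hat f,0;\mathbb T)\in(0,\infty)$ satisfies $R(\hat f_\lambda;c)\le CR(\hat f;c)$ for all $c$.*

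Thus the one-parameter family $\{\hat f_\lambda\}$ is a complete class for multiresolution risk, up to a constant. Taking $r$ proportional to $\rho$ gives the price of not knowing the neighborhood.

COROLLARY 2. *For any nonempty $S\subset(0,1]$, with $\lambda=\inf_S\rho$,*

$$\inf_{\hat f}\ \sup_{c\in S}\frac{R(\hat f;c)}{\rho(c)}\ \asymp\ \sup_{c\in S}\frac{r_\lambda(c)}{\rho(c)},$$

*with constants depending only on $p$ and $D$.*

**3. Besov classes.** In this section and the next, $D=1$, $p=2$, $A=I$ and $n\ge3$. The class $F$ is the ball of radius $M$ for a translation invariant norm of $B^\alpha_{\tau,q}(\mathbb T)$, where $1\le\tau,q\le\infty$ and $\sigma=\alpha-1/\tau>0$. Constants may depend on the ball. The proofs apply equally to Sobolev and Hölder balls.

3.1. *The optimal profiles.* Put

$$\beta=\frac1{2\alpha+1},\qquad \gamma=\frac{2\sigma+1}{2\alpha+1},\qquad c_*=n^{-1/(2\sigma+1)},\qquad d(c)=\max(1,c/c_*)^\gamma .$$

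The number $d(c)\in[1,n^\beta]$ is the effective dimension of the neighborhood.

PROPOSITION 1. *Uniformly in $0<c\le1$ and $1\le v\le n$,*

$$\rho(c)\asymp\bar\rho(c):=\frac{d(c)}{n\max(c,c_*)},\qquad \omega(v,c)\asymp\bar\omega(v,c):=\frac{v}{n\max\{c,(v/n)^{1/(2\sigma+1)}\}}.$$

For $\tau=\infty$ and $\lambda=\rho/B_n$, formula (3) now gives the three regimes in Theorem 1 of Cai and Low (2005a), attained here by one estimator. In general, with $d=d(c)$, $\rho_*=1/(nc_*)$ and $b=1/\gamma-1$,

$$\bar\rho(c)=\rho_*d^{-b},\qquad \frac{\bar\omega(v,c)}{\bar\rho(c)}=\frac vd\,\min\Big\{1,\Big(\frac d{v^\beta}\Big)^{1/\gamma}\Big\}\le\min\Big\{\frac vd,\ v^{1-\beta}\Big\}. \tag{5}$$

Equality holds in the last step when $d=v^\beta$.

Suppose $\tau<\infty$, so that $b>0$. The best globally minimax estimator has $\lambda\asymp\rho(1)$, and its ratio to $\rho(c)$ behaves as follows.

CASE 1 (Small neighborhoods). For $c\le c_*$ the ratio is of order $(\log n)^{2\sigma/(2\sigma+1)}$. This is the pointwise penalty.

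CASE 2 (Intermediate neighborhoods). The ratio peaks at $c\asymp(\log n/n)^{1/(2\sigma+1)}$, where it is of the larger order $(\log n)^{2\alpha/(2\alpha+1)}$.

CASE 3 (Large neighborhoods). For $d(c)\ge\log n$ the ratio is bounded.

3.2. *The number of estimators needed.* Continue to assume $\tau<\infty$. By Corollary 2 and (5), two sequences of scales $c_1<c_2$ admit a common rate optimal estimator if and only if

$$\log d(c_2)=O(d(c_1)).$$

One estimator can therefore span one exponential in the effective dimension, and no more. Let $\ell_0=n$ and $\ell_{k+1}=\max(1,\log\ell_k)$, and let $\log^*n$ be the first $k$ with $\ell_k=1$.

THEOREM 2. *If $\tau<\infty$, then uniformly in $n\ge3$ and $K\ge1$,*

$$\inf_{\hat f_1,\dots,\hat f_K}\ \sup_{0<c\le1}\ \min_{k\le K}\frac{R(\hat f_k;c)}{\rho(c)}\ \asymp\ \ell_K^{\,2\alpha/(2\alpha+1)}.$$

*In particular, $K$ estimators can cover all scales at the minimax rate if and only if $K\ge\log^*n-O(1)$.*

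**4. Adaptation over smoothness and neighborhoods.** The estimator of Theorem 1 depends on $F$ and is obtained by duality. Over Besov balls it can be replaced by an explicit rule that does not use the ball.

Take a periodized, compactly supported orthonormal wavelet basis of regularity greater than $\alpha$. It consists of the constant function and wavelets $\psi_v$. The nodes $v=(j,k)$, with $j\ge0$ and $0\le k<2^j$, form the binary tree of dyadic intervals. We observe $y_v=\theta_v+n^{-1/2}z_v$, where the $z_v$ are independent standard normal variables.

For $\lambda\in[1/n,1]$ let $J=\lfloor\log_2(n\lambda)\rfloor$. Call a set of nodes *allowed* if it contains all nodes of level below $J$, contains no node of level above $\log_2n$, and contains the parent of each of its nonroot nodes. Define

$$\hat T=\mathop{\rm argmax}_{T\ \rm allowed}\ \sum_{v\in T}(ny_v^2-48),\qquad \tilde f_\lambda=\int_{\mathbb T}dY+\sum_{v\in\hat T}y_v\psi_v. \tag{6}$$

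This is a form of dyadic CART [Donoho (1997)] and is computed by pruning in $O(n)$ operations. A constant penalty per node is familiar from model selection [Barron, Birgé and Massart (1999)]. See Autin (2008) for related tree rules. The level $J$ is what moves the estimator along the family of optimal profiles.

THEOREM 3. *For every Besov ball as above and every $\lambda\in[1/n,1]$,*

$$\sup_QR(\tilde f_\lambda,0;Q)\le C\lambda,\qquad R(\tilde f_\lambda;c)\le Cr_\lambda(c)\quad\text{for all }0<c\le1.$$

COROLLARY 3. *For every estimator $\hat f$ there is a $\lambda\in[1/n,1]$ such that, over every Besov ball as above and for all $c$,*

$$R(\tilde f_\lambda;c)\le CR(\hat f;c).$$

*The constant depends only on the ball and the wavelet.*

The same $\lambda$ serves all balls and all scales. At the endpoint $\lambda=1/n$ and for Hölder balls, Theorem 3 gives the adaptive rates of Cai and Low (2005a) without the factor $\log\log n$.

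**5. Discussion.** Superefficiency and the conflict between local and global risk are governed by the same formula (3). In the first problem $\lambda$ is imposed directly, and in the second it is imposed through (4).

The results have three limits. They are sharp only up to constant factors. Adaptation to the class is proved for the Besov scale, and we do not know whether one estimator attains (3) over an arbitrary nested family of classes. Finally, the proof uses the nesting of dyadic cubes and does not cover rectangles of all aspect ratios at once.

**6. Proofs.** The constant $C$ may change from line to line. It depends only on $p$ and $D$ in results for general $F$, and on the ball and the wavelet otherwise. Since $F$ is convex and contains zero,

$$\omega(tv,c)\le t^{p/2}\omega(v,c),\qquad t\ge1. \tag{7}$$

6.1. *Preparatory results.* The first lemma is a version of the inequality of Brown and Low (1996).

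LEMMA 1. *For every estimator, every cube $Q$ of side $c$ and every $v>0$,*

$$\omega(v,c)\le2^{p+2}\max\Big\{e^vR(\hat f,0;Q),\ \sup_{f\in F}R(\hat f,f;Q)\Big\}.$$

*In particular, $\omega(1,c)\le C\rho(c)$.*

PROOF. Let $h\in F$ satisfy $n\|Ah\|_2^2\le v$ and $\|h\|_Q^p>2^{p+2}e^vR(\hat f,0;Q)$. By Markov's inequality, the event $G=\{\|\hat f\|_Q\ge\|h\|_Q/2\}$ has $P_0(G)\le e^{-v}/4$. Since $E_0(dP_h/dP_0)^2\le e^v$, the Cauchy–Schwarz inequality gives $P_h(G)\le1/2$. Hence $R(\hat f,h;Q)\ge2^{-p-1}\|h\|_Q^p$. $\square$

Let $\mathcal E$ be the set of estimators bounded in absolute value by $\sup_{f\in F}\|f\|_\infty$.

LEMMA 2. *Let $(f_i,Q_i,b_i)$ be any family with $f_i\in F$ and $b_i>0$. Suppose that for each finitely supported probability vector $(q_i)$ some $\hat f\in\mathcal E$ satisfies*

$$\sum_iq_iR(\hat f,f_i;Q_i)\le\sum_iq_ib_i.$$

*Then one $\hat f\in\mathcal E$ satisfies $R(\hat f,f_i;Q_i)\le b_i$ for all $i$.*

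PROOF. All $P_f$ are equivalent to $P_0$. The set $\mathcal E$ is bounded, closed and convex in $L_2(P_0\otimes dx)$, so it is weakly compact. Each risk is convex on $\mathcal E$ and norm continuous by bounded convergence, so it is weakly lower semicontinuous. The minimax theorem [Sion (1958)] gives the conclusion for any finite subfamily. Compactness then gives it for the whole family. $\square$

The next lemma is the main tool. Consider finitely many priors $\pi_\nu$, each with finite support in $F$. Let $H$ be the span of the functions $Af$ with $f$ in these supports, and write $\vartheta_f=\sqrt n\,Af$. The projection $X_1$ of $\sqrt n\,dY$ on $H$ is sufficient and has law $N(\vartheta_f,I)$. Using an independent Brownian bridge, extend it to a path

$$X_s=s\vartheta_f+B_s,\qquad 0\le s\le1,$$

where $B$ is a standard Brownian motion in $H$. Define

$$\Lambda_\nu(s)=\sum_f\pi_\nu(f)\exp\big(\langle\vartheta_f,X_s\rangle-s\|\vartheta_f\|_2^2/2\big),\qquad \Lambda_\nu=\Lambda_\nu(1).$$

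Let $m_\nu(s)$ be the posterior mean of $f$ given $X_s$ under $\pi_\nu$, and put

$$a_\nu=2\int_{1/2}^1m_\nu(s)\,ds,\qquad V_{\nu\mu}=\int_0^1n\|A(m_\nu(s)-m_\mu(s))\|_2^2\,ds.$$

By convexity, $a_\nu\in F$. Write $E_\nu$ for expectation when $f$ is drawn from $\pi_\nu$. Averaging posterior means over time is a device used by Yang and Barron (1999). Part (c) below is an instance of the Hellinger process identity [Jacod and Shiryaev (2003), Chapter IV].

LEMMA 3. *For all $\nu$ and $\mu$, all $t>0$ and every cube $Q$ of side $c$:*

(a) $E_\nu\|a_\nu-f\|_Q^p\le C\rho(c)$;

(b) $\|a_\nu-a_\mu\|_Q^p\le2^p\omega(V_{\nu\mu},c)$;

(c) $E_\nu\big[e^{V_{\nu\mu}/8}\,1\{\Lambda_\mu\ge t\Lambda_\nu\}\big]\le t^{-1/2}$.

PROOF. (a) The vector $X_s/\sqrt s$ has the law of $X_1$ under the parameter $\sqrt s f\in F$. Apply a nearly minimax estimator to it, supplying independent noise orthogonal to $H$, and divide by $\sqrt s$. This gives an estimator $g$ with $E_\nu\|g-f\|_Q^p$ at most $s^{-p/2}\rho(c)$ plus an arbitrarily small amount. By Jensen's inequality, $E_\nu\|m_\nu(s)-g\|_Q^p\le E_\nu\|f-g\|_Q^p$. Hence

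$$E_\nu\|m_\nu(s)-f\|_Q^p\le2^ps^{-p/2}\rho(c).$$

Now average over $s\in[1/2,1]$.

(b) The function $h=(a_\nu-a_\mu)/2$ lies in $F$, and $n\|Ah\|_2^2\le V_{\nu\mu}/2$ by Jensen's inequality.

(c) Put $\xi_\nu(s)=\sqrt n\,Am_\nu(s)$, which is a bounded process. Under $P_0$, Itô's formula gives $d\Lambda_\nu(s)=\Lambda_\nu(s)\langle\xi_\nu(s),dX_s\rangle$. With $\xi=(\xi_\nu+\xi_\mu)/2$, the parallelogram law yields

$$(\Lambda_\nu\Lambda_\mu)^{1/2}e^{V_{\nu\mu}/8}=\exp\Big(\int_0^1\langle\xi,dX\rangle-\frac12\int_0^1\|\xi\|_2^2\,ds\Big).$$

The right side has $P_0$-expectation one. The law of the path under $\pi_\nu$ has density $\Lambda_\nu$ with respect to $P_0$. Therefore $E_\nu[(\Lambda_\mu/\Lambda_\nu)^{1/2}e^{V_{\nu\mu}/8}]=1$, and (c) follows. $\square$

The remaining two lemmas concern the estimator (6), whose coefficients we denote by $\hat\theta_v$. For a node $u$, let $\mathcal S_u$ consist of $u$ and its descendants. A *subtree at $u$* is a finite, possibly empty, subset of $\mathcal S_u$ containing the parent of each of its nodes other than $u$.

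LEMMA 4. *Let $u$ have level $j\ge J$, and put $\hat S=\hat T\cap\mathcal S_u$. There is a random variable $Z_u\ge0$ with $Ee^{Z_u/4}\le2$ such that the following hold. For every subtree $T$ at $u$ with levels at most $\log_2n$, writing $\Delta(T)=n\sum_{v\in\mathcal S_u\setminus T}\theta_v^2$,*

$$12|\hat S|\le\Delta(T)+24|T|+Z_u, \tag{8}$$

$$\sum_{v\in T\setminus\hat S}ny_v^2\le48(|T|+j-J), \tag{9}$$

$$n\sum_{v\in\mathcal S_u}E(\hat\theta_v-\theta_v)^2\le C\big(\Delta(T)+|T|+j-J+1\big). \tag{10}$$

PROOF. Let $Z_u$ be the supremum of $\sum_{v\in S}(z_v^2-12)$ over subtrees $S$ at $u$. There are at most $4^m$ subtrees of size $m$, so

$$Ee^{Z_u/4}\le\sum_{m\ge0}(4\sqrt2\,e^{-3})^m\le2.$$

Removing $\hat S\setminus T$ from $\hat T$ leaves an allowed set. Hence

$$48(|\hat S|-|T|)\le\sum_{\hat S\setminus T}ny_v^2\le2\Delta(T)+24|\hat S|+2Z_u,$$

which is (8). Adding $T$ and the ancestors of $u$ to $\hat T$ also gives an allowed set when $T\ne\varnothing$. At most $j-J$ of these ancestors are new, which proves (9). Finally,

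$$n\sum_{\mathcal S_u}(\hat\theta_v-\theta_v)^2\le12|\hat S|+Z_u+\Delta(T)+2\sum_{T\setminus\hat S}(ny_v^2+z_v^2),$$

and (10) follows from (8) and (9). $\square$

We use the following standard wavelet facts [Meyer (1992)]. At level $j$ we have $|\psi_v|\le C2^{j/2}$, and the support of $\psi_v$ lies within distance $C2^{-j}$ of its dyadic interval. Every $f\in F$ satisfies

$$\|\theta_{j\cdot}\|_{\ell_\tau}\le C2^{-j(\sigma+1/2)}. \tag{11}$$

Conversely, a function whose coefficients vanish outside one level belongs to $F$ if it satisfies (11) with a small enough constant. We also need two elementary relations:

$$\sum_{j\ge0}2^{j/2}\min\{(v/n)^{1/2},2^{-j(\sigma+1/2)}\}\le C(v/n)^{\sigma/(2\sigma+1)}, \tag{12}$$

$$n^{1/2}\,(c/d(c))^{\sigma+1/2}=d(c)^{1/\tau}\qquad(c\ge c_*). \tag{13}$$

LEMMA 5. *For $\lambda\in[1/n,1]$, the pointwise risk of $\tilde f_\lambda$ at $f=0$ is at most $C\lambda$. Moreover, with $L=\log(e+\bar\rho(c)/\lambda)$,*

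$$R(\tilde f_\lambda;c)\le C\big(\lambda+\bar\rho(c)+\bar\omega(L,c)\big).$$

PROOF. Every node $v$ of level $j$ satisfies

$$nE(\hat\theta_v-\theta_v)^2\le C\big(1+\min\{n\theta_v^2,(j-J)_+\}\big). \tag{14}$$

For $J\le j\le\log_2n$ this follows from (9) with $u=v$ and $T=\{v\}$. For $j<J$ it is trivial. For $j>\log_2n$ it holds because $n\theta_v^2\le C$.

*A pointwise bound.* Let $j_*=\lceil\log_2(1/c_*)\rceil$ and $j_0=\max(J,j_*)$. If $u$ has level $j_0$, then (11) and Hölder's inequality give

$$\Delta(\varnothing)\le C\sum_{i\ge0}2^{i(1-2/\tau)_+}2^{-i(2\sigma+1)}\le C.$$

If a node $v\in\mathcal S_u$ of level $j_0+i$ is kept, then $|\hat S|>i$. By (8) with $T=\varnothing$, this has probability at most $Ce^{-3i}$. The Cauchy–Schwarz inequality then gives

$$nE(\hat\theta_v-\theta_v)^2\le n\theta_v^2+Ce^{-3i/2}. \tag{15}$$

Use (14) below level $j_0$ and (15) from level $j_0$ on, and sum over levels by Minkowski's inequality. Since $2^{1/2}e^{-3/4}<1$, relation (12) with $v=1+(j_*-J)_+$ yields, for every $x$,

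$$E(\tilde f_\lambda(x)-f(x))^2\le C\Big[\lambda+\Big(\frac{\log(e+\rho_*/\lambda)}n\Big)^{2\sigma/(2\sigma+1)}\Big]. \tag{16}$$

When $f=0$ the same argument applies with $j_0=J$ and gives the bound $C2^J/n\le C\lambda$.

*A bound for $c\ge c_*$.* Let $d=d(c)$ and $j_c=\lceil\log_2(1/c)\rceil$. The wavelets of level at least $j_c$ that meet $Q$ are indexed by nodes in $\mathcal U=\bigcup_{u\in U}\mathcal S_u$, where $U$ consists of at most $C$ nodes of level $j_c$.

Following the idea of tree approximation in Cohen, Dahmen, Daubechies and DeVore (2001), we construct a union $G$ of subtrees at the nodes of $U$ with

$$|G|+n\sum_{v\in\mathcal U\setminus G}\theta_v^2\le Cd. \tag{17}$$

Start with all nodes of $\mathcal U$ below level $j_1=j_c+\lceil\log_2d\rceil$. By (11) and (13),

$$n^{1/2}\|\theta_{j_1+i,\cdot}\|_{\ell_\tau}\le Cd^{1/\tau}2^{-i(\sigma+1/2)}.$$

If $\tau\ge2$, Hölder's inequality bounds the contribution of level $j_1+i$ to (17) by $Cd2^{-2\alpha i}$, which is summable. If $\tau<2$, add every node of $\mathcal U$ with $n\theta_v^2>1$, together with its ancestors in $\mathcal U$. Level $j_1+i$ then contributes at most

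$$(i+1)\sum_k(n^{1/2}|\theta_{j_1+i,k}|)^\tau\le C(i+1)\,d\,2^{-i\tau(\sigma+1/2)},$$

which is again summable. Finally delete from $G$ the nodes above level $\log_2n$. They have $n\theta_v^2\le C$, so (17) is preserved.

By (14) and Minkowski's inequality, the constant term and the levels below $j_c$ contribute at most $C(1+(j_c-J)_+)/(nc)$ to the risk on $Q$. The other levels contribute at most $Cc^{-1}\sum_{\mathcal U}E(\hat\theta_v-\theta_v)^2$.

If $j_c\ge J$, apply (10) at each $u\in U$. If $j_c<J$, then $\mathcal U$ has at most $C2^Jc$ nodes of level at most $J$. Those below level $J$ contribute $1/n$ each to the sum, and we apply (10) at those of level $J$. Since $(j_c-J)_+\le CL$, both cases give

$$R(\tilde f_\lambda;c)\le C\Big(\lambda+\frac{d+L}{nc}\Big). \tag{18}$$

*Conclusion.* If $c\ge(L/n)^{1/(2\sigma+1)}$, then (18) is the assertion. Otherwise $d(c)\le L$, so by (5) we have $\log(e+\rho_*/\lambda)\le L+b\log L\le CL$. The assertion then follows from (16). $\square$

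6.2. *Proof of the main results.*

PROOF OF THEOREM 1. Write $L(c)=\log(e+\rho(c)/\lambda)$.

*Lower bound.* By (4), we have $R(\hat f,0;Q(x,c))\le2\lambda$ for $x$ in a set of measure at least $1/2$. The maximum risk on any such cube is at least $\rho(c)$, so it remains to bound $\omega(L(c),c)$ by a multiple of that maximum risk.

If $\lambda\le\rho(c)$, then $2\lambda e^{L(c)}\le8\rho(c)$, and Lemma 1 with $v=L(c)$ applies. If $\lambda>\rho(c)$, then $L(c)\le2$, and (7) and Lemma 1 give $\omega(L(c),c)\le C\rho(c)$.

*Upper bound.* Put $r^{(j)}=r_\lambda(2^{-j})$. We first find an estimator with

$$R(\hat f,0;\mathbb T)\le C\lambda,\qquad R(\hat f,f;I)\le Cr^{(j)} \tag{19}$$

for all $f\in F$, all $j\ge0$ and all dyadic cubes $I$ of side $2^{-j}$. By Lemma 2 it suffices to satisfy any given finite weighted average of these inequalities. Fix one, and let $N$ be the largest $j$ that it involves.

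*Step 1: Thinning the scales.* The loss on a dyadic cube is the average of the losses on its children. Hence $\omega(v,2^{-j})$ is nondecreasing in $j$. So is $\rho(2^{-j})$, because estimators for the children can be pieced together. Thus $r^{(j)}$ is nondecreasing.

Group the indices $j\le N$ by the value of $k=\lfloor\log_2(r^{(j)}/\lambda)\rfloor\ge0$. For each value $k$ that occurs, let $c_k$ be the smallest side $2^{-j}$ in its group, and put $u_k=2^{k+1}\lambda$ and $L_k=L(c_k)$. The $c_k$ decrease with $k$, and

$$\rho(c_k)\le u_k,\qquad \omega(V,c_k)\le u_k\max(1,V/L_k)^{p/2},\qquad k+2\le CL_k. \tag{20}$$

The second inequality uses (7). For the third, (7) and Lemma 1 give

$$2^k\lambda\le r_\lambda(c_k)\le\lambda+CL_k^{p/2}\rho(c_k)\le C\lambda L_k^{p/2}e^{L_k}.$$

A *label* is a pair $\nu=(k,I)$, where $I$ is a dyadic cube of side $c_k$. Add the label $(-1,\mathbb T)$, with $u_{-1}=\lambda$ and with prior concentrated at zero.

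A risk on a cube of side $2^{-j}$ in group $k$ is an average of risks on cubes of side $c_k$, and $u_k\le2r^{(j)}$. Collecting terms in the weighted average therefore produces a finitely supported prior $\pi_\nu$ for each label. Labels that receive no weight are given the point mass at zero. It now suffices to find one estimator with

$$E_\nu\|\hat f-f\|_I^p\le Cu_k\qquad\text{for every label }\nu=(k,I). \tag{21}$$

*Step 2: The estimator.* Each point $x$ lies in the cube of exactly one label $\nu(l,x)$ of each index $l$. Let $\hat l(x)$ maximize $16^{-l}\Lambda_{\nu(l,x)}$, with ties resolved in favor of the smaller index. Set

$$\hat f(x)=a_{\nu(\hat l(x),x)}(x).$$

As in Lepski (1990), coarser candidates are preferred unless the data speak against them. Here the comparison is made through marginal likelihoods. The estimator is bounded by $\sup_F\|f\|_\infty$. Averaging over the Brownian bridge gives a member of $\mathcal E$ and does not increase any risk.

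Fix $\nu=(k,I)$. For $k\ge0$, Lemma 3(a) gives $E_\nu\|a_\nu-f\|_I^p\le Cu_k$. For $k=-1$ we have $a_\nu=f=0$. So it remains to bound $E_\nu\|\hat f-a_\nu\|_I^p$.

If a label $\mu$ of index $l$ is preferred to $\nu$ at a point of $I$, then the event $G_\mu=\{\Lambda_\mu\ge16^{l-k}\Lambda_\nu\}$ occurs. By Lemma 3(c),

$$E_\nu\big[e^{V_{\nu\mu}/8}1_{G_\mu}\big]\le4^{k-l}. \tag{22}$$

*Step 3: Finer labels.* Let $\mu=(l,I')$ with $l>k$ and $I'\subset I$. By Lemma 3(b) and (20),

$$\|a_\mu-a_\nu\|_{I'}^p\le Cu_le^{V_{\nu\mu}/8}.$$

For each $l$ the cubes $I'$ partition $I$. Hence (22) gives

$$E_\nu\big\|(\hat f-a_\nu)1\{\hat l>k\}\big\|_I^p\le\sum_{l>k}\sum_{I'\subset I}\frac{|I'|}{|I|}\,Cu_l4^{k-l}\le Cu_k. \tag{23}$$

The number of subcubes has cancelled. For $k=-1$ this already proves (21).

*Step 4: Coarser labels.* Let $k\ge0$. The labels of index at most $k$ are the same at all points of $I$. Let $\mu^*$ be the preferred one among them, and put $V^*=V_{\nu\mu^*}$. Then $\hat f=a_{\mu^*}$ on $I\cap\{\hat l\le k\}$. Summing (22) over these labels, including $\nu$ itself, gives

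$$E_\nu e^{V^*/8}\le\sum_{l=-1}^k4^{k-l}\le4^{k+2}.$$

Thus $V^*$ exceeds $8(k+2)\log4+t$ with probability at most $e^{-t/8}$. By Lemma 3(b) and (20),

$$E_\nu\big\|(\hat f-a_\nu)1\{\hat l\le k\}\big\|_I^p\le2^pu_k\,E_\nu\max(1,V^*/L_k)^{p/2}\le Cu_k.$$

Together with (23), this proves (21), and hence (19).

*Step 5: Arbitrary cubes.* Let $2^{-j}\le c<2^{1-j}$. A cube of side $c$ is covered by at most $3^D$ dyadic cubes of side $2^{-j}$, so $R(\hat f;c)\le Cr^{(j)}$. It also contains a cube of side $2^{-j}$, so

$$\rho(2^{-j})\le2^D\rho(c),\qquad \omega(v,2^{-j})\le2^D\omega(v,c).$$

With (7), this gives $r^{(j)}\le Cr_\lambda(c)$.

Now translate the data by $z$, apply $\hat f$, translate back, and average over $z\in\mathbb T$. By Jensen's inequality the profile does not increase, and the risk at zero on every cube is at most $R(\hat f,0;\mathbb T)\le C\lambda$. Finally replace $\lambda$ by $\lambda/C$, which by (7) changes $r_\lambda$ by at most a constant factor. $\square$

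PROOF OF COROLLARY 2. We have $\lambda>0$, because $C\rho(c)\ge\omega(1,c)\ge\omega(1,1)>0$. The upper bound is Theorem 1(ii).

Conversely, suppose $R(\hat f;c)\le T\rho(c)$ on $S$, so that $T\ge1$. By (4) the risk at zero is at most $T\lambda$. Theorem 1(i) then gives $\omega(L',c)\le CT\rho(c)$ on $S$, where $L'=\log(e+\rho(c)/(T\lambda))$. Since $L(c)\le L'+\log T$, inequality (7) and Lemma 1 yield

$$\omega(L(c),c)\le C\omega(L',c)+C(1+\log T)^{p/2}\rho(c)\le CT\rho(c).\qquad\square$$

PROOF OF PROPOSITION 1. Clearly $\omega(v,c)\le v/(nc)$. By (11) and (12), any $h\in F$ with $n\|h\|_2^2\le v\le n$ has $\|h\|_\infty\le C(v/n)^{\sigma/(2\sigma+1)}$. Hence $\omega\le C\bar\omega$.

For the reverse inequality let $w=\max\{c,(v/n)^{1/(2\sigma+1)}\}$. Take a wavelet with $2^{-j}\asymp w$ and support of length at most $w$, and give it a coefficient equal to a small multiple of $(v/n)^{1/2}$. The resulting function is in $F$. Its support is covered by at most $2w/c$ intervals of length $c$, and on one of them its mean square is at least $v/(Cnw)$.

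Since $\bar\rho(c)\in[1/n,1]$, Lemma 5 with $\lambda=\bar\rho(c)$ gives $\rho\le C\bar\rho$. For $c<c_*$ the reverse inequality follows from $\omega(1,c)\le C\rho(c)$.

For $c\ge c_*$, choose a level with $2^jc\asymp d(c)$ at which $\lceil d(c)\rceil$ wavelets are supported in $Q$. Give them coefficients $\pm\varepsilon n^{-1/2}$ with independent uniform signs. By (13), these functions lie in $F$ for a small constant $\varepsilon$. Each coefficient has Bayes risk at least $1/(Cn)$, so Bessel's inequality gives $\rho(c)\ge d(c)/(Cnc)$. $\square$

PROOF OF THEOREM 2. Note that $1-\beta=2\alpha/(2\alpha+1)$.

*Upper bound.* Use the estimators $\hat f_{\lambda_k}$ with $\lambda_k=\rho_*\ell_{k-1}^{-b}$, for $1\le k\le K$. Given $c$, take the smallest $k$ with $1\le k<K$ and $d(c)\ge\ell_k$, and take $k=K$ if there is none.

Then $d(c)\le\ell_{k-1}$, so $\lambda_k\le C\rho(c)$. Also $\log(e+\rho(c)/\lambda_k)\le C\ell_k$. By Theorem 1(ii), Proposition 1 and (5), the ratio at $c$ is at most

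$$C\big(1+\min\{\ell_k/d(c),\ \ell_k^{1-\beta}\}\big).$$

This is at most $C$ for $k<K$ and at most $C\ell_K^{1-\beta}$ for $k=K$.

*Lower bound.* Suppose $K$ estimators achieve the ratio $T\ge1$. We may assume that $T\le\ell_K$ and that $\ell_K$ exceeds a large constant, since otherwise the bound is trivial.

Choose $K+1$ scales $s_0,\dots,s_K$ with $d(s_k)=\ell_k^\beta$. Two of them, $s_k$ and $s_m$ with $k<m$, are served by the same estimator. By (4), its risk at zero is at most $\lambda=T\rho(s_k)$. By (5),

$$\frac{\rho(s_m)}\lambda\ge C^{-1}\ell_k^{\beta b}\,\ell_m^{-\beta b-1}.$$

Since $\log\ell_k\ge\ell_m$ and $\ell_m$ is large, the logarithm of this ratio is at least $\beta b\,\ell_m/2$. Theorem 1(i), inequality (7) and the equality case of (5) now give

$$T\ge C^{-1}\frac{\omega(\ell_m,s_m)}{\rho(s_m)}\ge C^{-1}\ell_m^{1-\beta}\ge C^{-1}\ell_K^{1-\beta}.$$

The last assertion of the theorem holds because $\ell_K$ is bounded exactly when $K\ge\log^*n-O(1)$. $\square$

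PROOF OF THEOREM 3 AND COROLLARY 3. In Lemma 5 we have $L\le\log(e+n)\le n$. Proposition 1 and (7) therefore show that the bound of that lemma is of order $r_\lambda(c)$. This proves the theorem.

For the corollary, let $\lambda$ be $R(\hat f,0;\mathbb T)$ truncated to $[1/n,1]$. If $R(\hat f,0;\mathbb T)\le1$, then Theorem 1(i), relation (4) and the bound $\rho(c)\ge1/(Cn)$ give $r_\lambda(c)\le CR(\hat f;c)$. Otherwise $r_1(c)\le C\le CR(\hat f;c)$ by (4). In both cases Theorem 3 completes the proof. $\square$
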